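# How Rich and How Many? Thresholds for Efficient Co-Clustering with Information-Rich Entities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study collaborative filtering when $M$ users and $M$ items each form $K$ clusters, with $K$ polynomial in $M$. We ask how active the information-rich users and items must be, and how many are needed. Suppose each user gives at most $D_1$ ratings and each item receives at most $D_2$. We show that there is a computational threshold at $D_1D_2\approx K$.

If $D_1D_2\le K^{1-\epsilon}$, then for *every* choice of observed entries, no polynomial of degree $c\log^2K$ predicts a hidden rating appreciably better than guessing. This holds even if the polynomial is given the block ratings and the outcome of repeated error-free similarity tests. It also holds when rich entities may have $K^{1-\epsilon}$ ratings each but have only $K^{2-\epsilon}$ in total. For $K$ polynomially below $M^{2/3}$, exhaustive search succeeds below the threshold.

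Conversely, if $D_1D_2\ge CK\log^2M$ and the limits leave room for enough ratings, a polynomial-time algorithm recovers the matrix exactly from $O((M+K^2)\log M)$ non-adaptively chosen ratings. This number is optimal up to a constant. With equal limits and $K\le M^{2/3}$, the answer to both questions is about $K^{3/2}$ rich entities with about $\sqrt K$ ratings each.

## 1. Introduction

A recommender system sees a few noisy ratings and must predict the rest. A standard way to make this possible is to assume that users and items both fall into $K$ clusters, and that a preference depends only on the two clusters involved. The $M\times M$ preference matrix is then described by about $M\log K+K^2$ bits. When entries are sampled uniformly, however, the known efficient algorithms can need polynomially more ratings than this.

Real data are far from uniform. Zhu, Wu, Ying and Srikant [1] proposed to exploit *information-rich* entities, namely users who rate many items and items that are rated by many users. They showed that such entities help to cluster the *information-sparse* majority. Their work raises two questions.

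**How rich?** The rich entities in [1] have more than $\sqrt M$ ratings each. The lower bounds in [1] only show that some block would otherwise go unobserved. They do not say whether rich entities are needed at all, or whether a clever choice of observed entries could replace them.

**How many?** Rich entities are expensive to recruit. If everyone else gives only a handful of ratings, one would like to know how much data the rich entities must supply.

We answer both questions up to factors $K^{o(1)}$. The necessary conditions hold for all observation patterns. They are proved for a class of estimators that combines idealized similarity-based clustering with low-degree polynomials. As usual for such bounds, they are evidence about general polynomial-time algorithms and not a proof; the low-degree heuristic has counterexamples in other settings [19].

### 1.1 Prior Work

The co-clustering theorem of [1] assumes $\alpha\beta=\omega(\log M/M)$ or $\beta^2=\omega(\log M/K)$, where $\alpha$ and $\beta$ are the sampling rates of sparse and rich entities. Either assumption forces $\Omega(M\sqrt K)$ ratings. The result is therefore near-optimal only when $K$ is about $M^{2/3}$ or larger.

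Under uniform sampling, Xu et al. [2] obtained recovery from $O(MK\log M)$ ratings by convex programming, subject to an incoherence conjecture. The similarity method of Barman and Dabeer [3] uses about $M^{3/2}$ ratings. Gao et al. [4] found the optimal estimation rate when computation is unrestricted.

Schramm and Wein [5] introduced cumulant bounds for low-degree estimation. Low-degree lower bounds are now known for biclustering [6, 7], for clustering with uniformly missing entries [8], and for block models with many communities [9]. These results concern full observation or homogeneous random sampling. They do not cover a pattern designed to make entities easy to compare, and such patterns do beat the uniform thresholds.

On the algorithmic side, Kong et al. [10] showed that tasks with about $\sqrt k$ examples help to learn a mixture of $k$ regressions. Structured sampling is known to help in tensor completion [11]. Propagating a solution from a densely observed seed is familiar from spatial coupling [12]. We know of no earlier lower bound on the richness required over all patterns.

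Our proof borrows several tools. The reduction to cumulants is from [5]. Averaging over a public random matrix, together with the parity count in Lemma 2, follows the analysis of planted random subgraphs by Bogdanov et al. [13]. Other forms of conditioning in low-degree estimation appear in [7, 14]. Our merging process is a version of Stallings folding [15]. We use the cluster expansion of [16, 17], which Wee and Mao [18] have applied to likelihood ratios.

### 1.2 Our Results

The contributions of this paper are the following.

1. We prove a low-degree lower bound for every pattern with $D_1D_2\le K^{1-\epsilon}$. The pattern may contain dense blocks and any number of short cycles.

2. We prove that a few rich entities are not enough. If sparse entities have $K^{o(1)}$ ratings each and rich entities have at most $K^{1-\epsilon}$ each, then the rich entities must supply $K^{2-o(1)}$ ratings.

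3. We give a pattern and a polynomial-time algorithm that meet both bounds at once. The total number of ratings is optimal up to a constant throughout our range of $K$.

## 2. Model

There are $M$ users and $M$ items, together called *entities*. We assume $M^{\xi}\le K\le M/\log^2M$ for a fixed $\xi>0$. Each entity $a$ has a label $z_a$, drawn independently and uniformly from $[K]=\{1,\dots,K\}$. A block matrix ${\bf A}\in\{\pm1\}^{K\times K}$ determines the preference matrix $\bf B$ through $b_{um}={\bf A}(z_u,z_m)$.

**Condition 1 (Fractional Separability).** For a constant $\mu<1$, any two rows of $\bf A$ agree in at most $\mu K$ positions, and so do any two columns. $\square$

The *pattern* $\Omega$ is the set of observed entries. It is chosen independently of $\bf A$, the labels and the noise. The observed ratings are ${\bf R}=(r_{um})_{(u,m)\in\Omega}$, and they always satisfy the next condition.

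**Condition 2 (Biased Rating).** Independently across entries, $r_{um}=b_{um}$ with probability $p$ and $r_{um}=-b_{um}$ otherwise. Here $p\in(1/2,1)$ is a constant. $\square$

The *load* of an entity is its number of observed entries. A pattern has *richness* $(D_1,D_2)$, where $D_1,D_2\ge1$, if all user loads are at most $D_1$ and all item loads are at most $D_2$.

We next define the estimators covered by the lower bound. Fix a set $Z$ of entities, possibly empty, to be thought of as the rich ones. Group the members of $Z$ by their true clusters, and make every other entity a group by itself. A user group and an item group are *neighbors* if an entry of $\Omega$ joins them. Two groups are *rivals* if they have a common neighbor.

Merge rivals that belong to the same cluster until no such pair remains, and call the resulting partition $\Pi$. An available merge stays available until its two groups are united, so $\Pi$ does not depend on the order of the merges. The groups of $\Pi$ carry no labels.

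**Definition (Assisted Estimator).** An *assisted estimator of degree $d$* is a real polynomial of degree at most $d$ in $\bf R$ whose coefficients are arbitrary functions of $\bf A$ and $\Pi$. $\square$

### 2.1 Remarks on the conditions

1. Conditions 1 and 2 are the binary versions of the conditions in [1]. We use independent labels in place of exactly equal cluster sizes. A uniformly random $\bf A$ satisfies Condition 1 with probability $1-o(1)$ for any fixed $\mu>1/2$.

2. The partition $\Pi$ idealizes similarity-based clustering. A single co-rated item suffices for an error-free test, and merged groups can be compared again, for any number of rounds.

3. Ordinary polynomials in $\bf R$ are assisted estimators. Degree $O(\log M)$ is the customary proxy for polynomial time [5]. Our bound reaches degree $\Theta(\log^2M)$.

## 3. Main Results

Constants may depend on $p,\mu,\xi$ and $\epsilon$, and $M$ is taken sufficiently large.

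### 3.1 Recommendation without Computational Constraints

We begin with a baseline. Its proof uses standard arguments, and part (b) is in the spirit of [4].

**Theorem 1.** *There are constants $c,C>0$ such that the following hold.*

*(a) If $|\Omega|\le c(M+K^2)\log M$ and $\bf A$ is uniformly random, every algorithm recovers $\bf B$ with probability $o(1)$.*

*(b) If each entry is observed independently with probability $\alpha=C(M\log M+K^2)\log M/M^2$, then for every $\bf A$, exhaustive search recovers all but a $1/\log M$ fraction of $\bf B$ with probability $1-o(1)$.* $\square$

Note that in part (b) all loads are $O(\log^2M)$ with high probability when $K\le\sqrt M$. So accurate prediction needs no rich entities if computation is free.

### 3.2 Information-Rich Entities Are Necessary

The next theorem is our main result.

**Theorem 2.** *Fix $\epsilon\in(0,1/2]$ and let $\bf A$ be uniformly random. Let $\Omega$ be any pattern and $Z$ any set of entities such that one of the following holds.*

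*(a) $Z=\emptyset$, and $\Omega$ has richness $(D_1,D_2)$ with $D_1D_2\le K^{1-\epsilon}$.*

*(b) Loads outside $Z$ are at most $K^{\epsilon/10}$. Loads in $Z$ are at most $K^{1-\epsilon}$ and sum to at most $K^{2-\epsilon}$.*

*Then for every $(u,m)\notin\Omega$ with $u,m\notin Z$, and every assisted estimator $f$ of degree $d\le c\log^2K$,*
$$\big(E[f\,b_{um}]\big)^2\le CK^{-\epsilon/4}\,E[f^2].$$
*The constants $c,C>0$ depend only on $p,\xi$ and $\epsilon$.* $\square$

Note that the bound implies $E[(f-b_{um})^2]\ge1-CK^{-\epsilon/4}$, while the estimator $f=0$ has error $1$. If $K\le M^{2/3-\delta}$ for a fixed $\delta>0$, the pattern in Theorem 1(b) satisfies (a) with high probability for some $\epsilon>0$. So the obstacle is not a lack of information.

The threshold comes from percolation. An entity has at most $D_1D_2$ rivals at the start, and each shares its label with probability $1/K$. The proof, given in Section 5.3, has three main parts.

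(i) We show that merging dies out, and we condition on everything it reveals.

(ii) The remaining labels form a random coloring in which rivals have different colors. This forces sign cancellations worth about $K^{-1/2}$ per vertex in any low-degree statistic.

(iii) The conditioning also creates long-range dependence. We control it by a cluster expansion, which converges under the same percolation condition.

### 3.3 Information-Rich Entities Are Sufficient

**Theorem 3.** *There is a constant $C$ with the following property. Suppose $D_1,D_2\le K$ satisfy*
$$D_1D_2\ge CK\log^2M\qquad\text{and}\qquad M\min\{D_1,D_2\}\ge CK^2\log M.$$
*Then there is a pattern $\Omega$ of richness $(D_1,D_2)$ such that:*

*(a) $|\Omega|=O((M+K^2)\log M)$.*

*(b) All but $O(K^2\log M/D_1)$ users and $O(K^2\log M/D_2)$ items have load $O(\log M)$.*

*(c) For every $\bf A$ satisfying Condition 1, a polynomial-time algorithm that is given neither $\bf A$ nor $\Pi$ recovers $\bf B$ with probability at least $1-1/M$.*

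*(d) With $Z=\emptyset$, every entry has an assisted estimator of degree one with mean square error $O(1/\log M)$.* $\square$

Note that $|\Omega|\le M\min\{D_1,D_2\}$, so the second displayed assumption is necessary up to a constant by Theorem 1(a). Part (d) shows that the transition also occurs within the class covered by Theorem 2.

For $K\le M^{2/3}$ we may take $D_1=D_2=\Theta(\sqrt K\log M)$, which gives $O(K^{3/2})$ rich entities. For assisted estimators, Theorem 2(a) shows that this load cannot be reduced by a power of $K$. Theorem 2(b) shows that, at this load, neither can the number of rich entities. Table 1 collects the results.

| | Total ratings | Richness $D_1D_2$ | Total load of rich entities |
|---|---|---|---|
| Necessary | $\Omega((M+K^2)\log M)$ | $K^{1-o(1)}$ | $K^{2-o(1)}$ |
| Sufficient | $O((M+K^2)\log M)$ | $O(K\log^2M)$ | $O(K^2\log M)$ |

**Table 1.** The bounds, under the hypotheses of Theorems 1–3. The last two necessary conditions are for assisted estimators.

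## 4. Algorithms

Let $\ell=\lceil c_1\log M\rceil$ for a large constant $c_1$, and let $h_i=\lceil64K/D_i\rceil$. Divide the first $h_1K\ell$ users into $h_1$ consecutive *batches* of size $K\ell$. Divide the first $h_2K\ell$ items into $h_2$ batches in the same way.

### 4.1 Sampling for Recommendation

The pattern is the union of the following layers. All random choices are independent.

---

**Seeded Sampling (SS)**

(i) Let $\alpha_1=D_2/(16K\ell)$. Give each pair of consecutive user batches its own *panel* of $\lceil2\ell/\alpha_1^2\rceil$ items, taking items in order from the first. Observe each entry between the two batches and their panel with probability $\alpha_1$.

(ii) Do the same with users and items exchanged, using $\alpha_2=D_1/(16K\ell)$.

(iii) Observe each entry between a batch user and a batch item with probability $\alpha_0=8/(h_1h_2\ell)$.

(iv) Observe every entry $(u,m)$ with $|u-m|\le\ell$.

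---

### 4.2 Co-Clustering for Recommendation

As in [1], the *co-rating* of two users is the number of items rated by both. Their *normalized similarity* is the average product of their ratings on those items. The definitions for items are symmetric. Let $\lambda=2p-1$.

---

**Seeded Co-Clustering for Recommendation (SCoR)**

(i) Link two batch users if their co-rating is at least $\ell$ and their normalized similarity exceeds $\mu\lambda^2$. Give each connected component its own label $\hat z$. Do the same for batch items.

(ii) Estimate each block of $\hat{\bf A}$ by a majority vote over the ratings between labeled users and labeled items.

(iii) For $i=\ell+1,\dots,M$: if user $i$ has no label, give it the label $k$ that maximizes $\sum_{m=i-\ell}^{i-1}r_{im}\hat{\bf A}(k,\hat z_m)$. Treat item $i$ symmetrically.

(iv) Output $\hat b_{um}=\hat{\bf A}(\hat z_u,\hat z_m)$.

---

**Remark:** Steps (i) and (ii) use the tools of [1]. The saving comes from the pattern, which concentrates the ratings of rich entities on shared panels. Once $\bf A$ is learned, each further entity costs only $\ell$ ratings. The running time is $O(M^3)$.

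## 5. Proofs

### 5.1 Notation

- $a,b$: entities or groups; $e$: an edge; $\mathrm e$: Euler's number.
- $x^H=\prod_{e\in H}x_e$, for a set $H$ of edges.
- $\partial_H$: the mixed partial derivative in the variables indexed by $H$.
- $V(H)$: the set of endpoints of $H$.

### 5.2 Proof of Theorem 1

**Part (a).** With probability $1-o(1)$, all clusters are nonempty and the rows of $\bf A$ are distinct.

Suppose $K^2\le M$. Reveal $\bf A$ and the item labels. Recovering $\bf B$ then identifies one of $K^M$ equally likely user labelings from $|\Omega|$ bits. The success probability is at most $2^{|\Omega|}/K^M$, which is $o(1)$ for small $c$.

Suppose $K^2>M$. Reveal all labels. At least half of the blocks contain at most $4c\log M$ ratings. The optimal rule is a majority vote in each block. On each such block it errs independently with probability at least $\frac12(1-p)^{4c\log M}$, which is at least $1/K$ for small $c$. The success probability is at most $(1-1/K)^{K^2/2}=o(1)$.

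**Part (b).** Among the at most $2^{K^2}K^{2M}$ co-clustered matrices, choose one that agrees with the most ratings. Let $I=1-2\sqrt{p(1-p)}>0$. By the Chernoff bound, a matrix differing from $\bf B$ in $n$ entries does at least as well as $\bf B$ with probability at most $(1-\alpha I)^n$. A union bound over matrices with $n\ge M^2/\log M$ completes the proof. $\square$

### 5.3 Proof of Theorem 2

Write $z_a=\pi(\tau_a)$. The *indices* $\tau_a$ are independent and uniform on $[K]$, and $\pi$ consists of two independent uniform permutations, one for users and one for items. Add $e_0=(u,m)$ to the pattern as an entry with no rating. Set
$$\Delta=K^{1-\epsilon/2},\qquad j=\lceil(8+2/\xi)/\epsilon\rceil,\qquad g=2^j.$$
Then $(\Delta/K)^j\le K^{-4}/M$.

#### Step 1: Merging dies out

Create $2K$ groups called *anchors*, one for each side and index. An anchor initially contains the members of $Z$ with that side and index, and may be empty. Every other entity starts as a *free* group.

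While there are two rivals, at least one of them free, that have not been recorded as different, ask whether their indices agree. If they do, merge them; a group merged with an anchor becomes part of that anchor. If they do not, record them as different. Records are inherited under merging.

Choose the questions by a fixed rule that ignores $e_0$ until no other question is available. The *transcript* consists of the indices on $Z$ and all the answers. It determines $\Pi$ and is independent of $({\bf A},\pi)$.

At the end, call a free group *marked* if it contains $u$ or is a rival of an anchor. Let $n_0$ be the number of marked groups. Let $D_0$ be the largest number of neighbors of a free group.

**Lemma 1.** *With probability $1-O(K^{-\epsilon/2})$, the final groups have the following properties.*

- *(P1) Each anchor has at most $\Delta$ neighbors. Each free group has at most $\Delta$ neighbors and rivals in total.*
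- *(P2) Any two groups are joined by at most $3gj^2$ entries.*
- *(P3) $\{u\}$ and $\{m\}$ are free groups.*
- *(P4) $n_0D_0\le K\Delta$.*

*Proof.* The *volume* of a group is the number of entries incident to it. In case (b), let $D=K^{\epsilon/10}$ and $D_*=K^{1-0.9\epsilon}$. Halt the process early if a free group has more than $g$ members or, in case (b), an anchor has volume above $D_*$.

Before halting, volumes are bounded as follows. In case (a), anchors stay empty, user groups have volume at most $2gD_1$, and item groups have volume at most $2gD_2$. In case (b), free groups have volume at most $2gD\le D_*$.

Each question is witnessed by two entries, one at each rival, whose other ends lie in one group. Those ends remain in one group, and the same pair of entries never witnesses a second question. So the number of questions ever asked about a group or its earlier parts is at most its volume times the largest volume of a neighbor.

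For a free group this product is at most $4g^2K^{1-\epsilon}$ in case (a) and $2gK^{1-0.8\epsilon}$ in case (b). Both are at most $\Delta/2$. The product also bounds the number of rivals and the number of neighbors, so (P1) holds if the process does not halt early.

Given the past, the indices of the free groups are uniform subject to the records. Given all other indices as well, a free group's index is uniform on at least $K/2$ values. Thus each question is answered yes with conditional probability at most $2/K$.

Consider a class of questions whose membership is known before the answer is given. If at most $n$ of them are asked before halting, then
$$\Pr(\text{at least } i \text{ of them are answered yes})\le\binom ni(2/K)^i.\tag{1}$$

We exclude the following events, up to the halting time. The last four concern only case (b).

1. Some entity's group takes part in $j$ merges while free. By (1), the probability is at most $2M(\Delta/K)^j$.
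2. One of $u,m$ takes part in a merge. The probability is at most $2\Delta/K$.
3. Some entity is joined to $j$ entities with a common index. The probability is at most $2MK(\Delta/K)^j$.
4. Some anchor starts with volume above $D_*/2$. This volume is a sum of independent terms in $[0,K^{1-\epsilon}]$ with total mean at most $K^{1-\epsilon}$. By the Chernoff bound, the probability is at most $2K\exp(-\Omega(K^{\epsilon/10}))$.
5. Some anchor absorbs $i=\lceil D_*/(4gD)\rceil$ groups. An anchor is involved in at most $D_*^2$ questions. By (1), the probability is at most $2K(8\mathrm egDD_*/K)^i\le2K\cdot2^{-i}$.
6. Some $j$ entries with distinct endpoints, all in $Z$, have the same pair of indices. The probability is at most $K^2K^{-\epsilon j}$.
7. For some anchors $a$ and $b$, the anchor $a$ absorbs $j$ groups that are neighbors of $b$ when absorbed. Each question of this kind can be charged to a different entry at $b$. By (1), the probability is at most $2K^2(2D_*/K)^j$.

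These probabilities sum to $O(K^{-\epsilon/2})$. Assume that none of the events occurs. Excluding event 1 keeps free groups below $2^j$ members, and excluding events 4 and 5 keeps anchor volumes at most $D_*$. So the process does not halt early, and (P1) and (P3) hold.

By the exclusion of event 3, a free group is joined to any other group by at most $gj$ entries. Two anchors start with fewer than $j^2$ entries between them, by König's theorem and the exclusion of events 3 and 6. They gain at most $2j\cdot gj$ more, by the exclusion of event 7. This proves (P2).

In case (a), $n_0=1$ and (P4) follows from (P1). In case (b), a free rival of an anchor is a neighbor of an anchor, or of a free group that is itself a neighbor of an anchor. Hence $n_0\le1+2KD_*(1+2gD)$. Since $D_0\le2gD$, we get $n_0D_0=O(K^{2-0.7\epsilon})\le K\Delta$. $\square$

Fix a transcript satisfying (P1)–(P4). Let $G$ be the simple graph of neighboring groups, and let $\Gamma$ be the graph of rival free groups. The union $G\cup\Gamma$ has maximum degree at most $\Delta$.

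The *list* of a free group is $[K]$ with the indices of its rival anchors removed. Lists have size at least $K/2$, and unmarked groups have full lists. Let $E_\tau$ denote expectation when the free indices are independent and uniform on their lists.

Given the transcript, the true law of $\tau$ is this product law conditioned on being *proper*, meaning that the two ends of each edge of $\Gamma$ have different indices. For an edge $e=ab$ of $G$, set $x_e={\bf A}(z_a,z_b)$. By (P3), the edge $e_0$ carries no rating, and $x_{e_0}=b_{um}$.

#### Step 2: Reduction to cumulants

In this step we also condition on $\bf A$, so $f$ is a fixed polynomial.

We first replace the ratings on each edge by one bit. Define $\rho\in(0,1)$ by
$$\frac{1+\rho}{1-\rho}=\Big(\frac p{1-p}\Big)^{3gj^2}.$$
For $e\ne e_0$, let $s_e\in\{\pm1\}$ be conditionally independent given $x$, with mean $\rho x_e$. Let $P_e(\cdot\mid x_e)$ be the law of the ratings on $e$. By (P2),
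$$Q_e(\cdot\mid s)=\frac{(1+\rho)P_e(\cdot\mid s)-(1-\rho)P_e(\cdot\mid -s)}{2\rho}$$
is a probability distribution. Averaging $Q_e(\cdot\mid s_e)$ over $s_e$ gives $P_e(\cdot\mid x_e)$, so we may generate the ratings from $s$, independently across edges.

Then $\bar f(s)=E[f\mid s]$ is a multilinear polynomial of degree at most $d$. It satisfies $E[\bar f^2]\le E[f^2]$ and $E[\bar fx_{e_0}]=E[fx_{e_0}]$.

Define
$$\Xi(t)=E_\pi E_\tau\Big[{\bf 1}_{\tau\text{ proper}}\prod_{e\in G}(1+t_ex_e)\Big].$$
For $H\not\ni e_0$, let $\kappa_H$ be the coefficient of $t_{e_0}t^H$ in $\log\Xi(t)$. Comparing coefficients in $\partial_{e_0}\Xi=\Xi\,\partial_{e_0}\log\Xi$ gives
$$E[x_{e_0}x^{H'}]=\sum_{H\subseteq H'}\kappa_HE[x^{H'\setminus H}].$$
Therefore
$$E[\bar fx_{e_0}]=\sum_{|H|\le d}\rho^{|H|}\kappa_H\,E[(\partial_H\bar f)(\rho x)].$$

Given $x$, the variables $s_e-\rho x_e$ are independent and centered, with variance $1-\rho^2$. Expanding $\bar f$ around $\rho x$ gives
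$$E[\bar f^2]=\sum_H(1-\rho^2)^{|H|}E\big[(\partial_H\bar f)(\rho x)^2\big].$$
With $\zeta=\max\{1,\rho^2/(1-\rho^2)\}$, the Cauchy–Schwarz inequality yields
$$\big(E[fx_{e_0}]\big)^2\le\Psi\,E[f^2],\qquad\Psi=\sum_{|H|\le d}\zeta^{|H|}\kappa_H^2.\tag{2}$$
We will show that $E_{\bf A}\Psi=O(K^{-\epsilon/4})$.

#### Step 3: The cluster expansion

A *polymer* $\gamma=(S,H)$ consists of a set $S$ of at least two groups and a set $H$ of edges of $G[S]$, such that every anchor in $S$ lies in $V(H)$. Write $|\gamma|=|S|$ and $v(\gamma)=|V(H)|$. Polymers are *disjoint* if their vertex sets are.

The components of $(S,H)$, including isolated vertices, are called *pieces*. Two pieces *clash* if they are joined by an edge of $\Gamma$ whose ends have equal indices. Define
$$U_\gamma={\bf 1}_{\tau\text{ proper within each piece}}\sum_{\mathcal G}(-1)^{|\mathcal G|},\qquad w(\gamma)=t^HE_\tau[x^HU_\gamma].$$
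Here $\mathcal G$ ranges over the connected spanning subgraphs of the clash graph on the pieces, and $|\mathcal G|$ counts edges.

Expand $\prod_e(1+t_ex_e)$ as a sum over edge sets. For each edge set, write the properness indicator as the product of the indicators within its components and the factors $1-{\bf 1}_{\text{clash}}$ over pairs of components. Expand these factors and use independence on disjoint vertex sets. This gives
$$\Xi(t)=E_\pi\sum_{X\text{ a disjoint family}}\ \prod_{\gamma\in X}w(\gamma).\tag{3}$$

Let $N(\gamma)$ count the spanning trees of $(G\cup\Gamma)[S]$, where a tree is required to contain an edge of $G$ if $H\ne\emptyset$. We claim that
$$\big|E_\tau[U_\gamma\mid\tau_{V(H)}]\big|\le y_0(\gamma):=N(\gamma)\,(2/K)^{|\gamma|-\max\{v(\gamma),1\}}.\tag{4}$$

By deletion and contraction, the alternating sum in $U_\gamma$ is bounded in absolute value by the number of spanning trees of the clash graph. Fix a spanning tree of each piece, using edges of $H$. Each spanning tree of the clash graph then lifts to a distinct tree counted by $N(\gamma)$, in which every edge between pieces joins equal indices.

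Root such a tree in $V(H)$, or anywhere if $H=\emptyset$. Every non-root vertex outside $V(H)$ is free and must copy its parent's index. Each does so with conditional probability at most $2/K$, which proves (4).

We need two tree counts. Give the vertices nonnegative weights $\omega_b$, and suppose the weights adjacent to any vertex of $G\cup\Gamma$ sum to at most $\delta$. By Cayley's formula,
$$\sum_{\substack{\text{subtrees }T\ni a\\ |T|=n}}\ \prod_{b\in T\setminus\{a\}}\omega_b\le\frac{n^{n-2}}{(n-1)!}\,\delta^{n-1}\le\frac{(\mathrm e\delta)^{n-1}}n.\tag{5}$$
Distinguishing one edge in the same count gives
$$\#\{\text{subtrees }T\ni a:\ |T|=n,\ T\text{ contains an edge of }G\}\le\mathrm e^{n-1}D'\Delta^{n-2}.\tag{6}$$
Here $D'=\Delta$ in general, and $D'=D_0$ if only free vertices are allowed. In particular, (5) gives, uniformly in $a$,
$$\sum_{\gamma\ni a,\ H=\emptyset}y_0(\gamma)\mathrm e^{|\gamma|}\le\mathrm e\sum_{n\ge2}(2\mathrm e^2\Delta/K)^{n-1}=o(1).\tag{7}$$

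For a tuple $C=(\gamma_1,\dots,\gamma_k)$, with repetitions allowed, let $\phi(C)=\frac1{k!}\sum_{\mathcal G}(-1)^{|\mathcal G|}$. This sum runs over the connected spanning subgraphs of the intersection graph of the tuple. Weights of tuples and families are products of polymer weights. We use the following form of the Kotecký–Preiss theorem [16; 17, Chapter 5, in particular Theorem 5.4].

**Cluster expansion theorem.** *Suppose that nonnegative weights $y$ satisfy*
$$\sum_{\gamma\ni a}y(\gamma)\mathrm e^{|\gamma|}\le1\quad\text{for every vertex }a.\tag{8}$$
*If $|w|\le y$, then $\sum_{X\text{ disjoint}}w(X)=\exp\big(\sum_C\phi(C)w(C)\big)$, and the series converges absolutely. Moreover, for every set $\mathcal A$ of polymers,*
$$\sum_{C\text{ containing a member of }\mathcal A}|\phi(C)|\,y(C)\le\sum_{\gamma\in\mathcal A}y(\gamma)\mathrm e^{|\gamma|}.\tag{9}$$

By (4) and (7), the theorem applies for all sufficiently small $t$.

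Call a polymer *near* if it contains an anchor, and *far* otherwise. Call a tuple of far polymers *special* if it contains a marked vertex and some polymer in it has $H\ne\emptyset$.

A far tuple that is not special has a weight that does not depend on $\pi$. Indeed, either it involves no $x_e$, or all its vertices have full lists and hence uniform labels. Its weight does not involve $t_{e_0}$ either, because $\{u\}$ is marked.

In (3), fix the near polymers and apply the theorem to the far polymers that avoid them. We obtain $\Xi=\exp(F)\,W$, where $F$ is the sum of $\phi(C)w(C)$ over the non-special far tuples, and
$$W(t)=E_\pi\sum_Xw(X)\exp\Big(\sum_{C\text{ special}}\phi(C)w(C)-\sum_{C\text{ far, meeting }X}\phi(C)w(C)\Big).\tag{10}$$
Here $X$ ranges over the disjoint families of near polymers. We have $W(0)=1$, and $\kappa_H$ is the coefficient of $t_{e_0}t^H$ in $\log W$.

Expand the exponential in (10), and then expand $\log W=\sum_{k\ge1}(-1)^{k+1}(W-1)^k/k$, without combining like terms. Each resulting *term* $T$ is a number $c_T$ times a product of expectations $E_\pi$ of products of polymer weights. The number $c_T$ does not depend on $\bf A$. Within each expectation, the near polymers are disjoint. Write $y(T)$ for the product of $y$ over all polymer occurrences in $T$.

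For weights $y$ satisfying (8), let
$$\theta(y)=\sum_{\gamma\text{ near}}y(\gamma)\mathrm e^{|\gamma|}+\sum_{C\text{ special}}|\phi(C)|\,y(C).$$
By (8) and (9), the tuples meeting $X$ have total absolute weight at most the number of vertices of $X$. So replacing every weight in (10) by $y$, and every coefficient by its absolute value, gives at most $\mathrm e^{\theta(y)}$. When $\theta(y)$ is small, it follows that
$$\sum_T|c_T|\,y(T)\le-\log\big(2-\mathrm e^{\theta(y)}\big)\le2\theta(y).\tag{11}$$
Taking $y(\gamma)=|t^H|\,y_0(\gamma)$ with $t$ small also justifies all the expansions above.

#### Step 4: Sign cancellation

Let $h=d+1$ and $q^2=8\mathrm eh/K$. Say that a term *belongs to* an edge set $J$ if the edge sets of its polymers partition $J$. Exactly these terms contribute to the coefficient of $t^J$.

**Lemma 2.** *Suppose $T$ belongs to $J$, where $1\le|J|\le h$. Let $v$ be the sum of $v(\gamma)$ over its polymer occurrences. As a function of the uniformly random $\bf A$, the coefficient contributed by $T$ has $L^2$ norm at most $|c_T|\,y_0(T)\,q^v$.*

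*Proof.* We have $v\le2h$. Write the coefficient as a single expectation, using an independent $\pi$ for each factor $E_\pi$ and independent free indices for each polymer occurrence. Square it by taking two independent copies.

Average first over the indices of vertices that are not endpoints. By (4), the product of the factors $U_\gamma$ becomes at most $y_0(T)^2$ in absolute value. It vanishes unless the indices are proper within every piece. There remain $2v$ labeled endpoints.

Assume the indices are proper within every piece. Two edges of a polymer at the same vertex lead to rivals, and these rivals have different indices. For two free groups this follows from properness. For a free group and an anchor it follows from the lists, and for two anchors it holds by definition. So the edges at any one endpoint use distinct entries of $\bf A$.

Now average over $\bf A$. The product of signs has mean zero unless every entry of $\bf A$ is used an even number of times. By the previous paragraph, this requires each of the $2v$ endpoints to share its label with another endpoint. In particular, at most $v$ label values occur.

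Any given assignment of the $2v$ labels has probability at most $(2/K)^{2v}$. To see this, note that anchors under the same copy of $\pi$ are distinct, so on each side their labels are sampled without replacement. Given the permutations, the free labels are independent and uniform on sets of size at least $K/2$.

The probability that at most $v$ values occur is therefore at most
$$\binom Kv v^{2v}(2/K)^{2v}\le(4\mathrm ev/K)^v\le q^{2v}.\qquad\square$$

#### Step 5: Summation

For a fixed set of $v$ vertices and any $\nu\in(0,1]$, the sum of $\zeta^{|H|}$ over its edge sets with $|H|\le h$ is at most $\nu^{-h}\exp(\zeta\nu v^2)$. Taking $\nu=\min\{1,h/v^2\}$ bounds this sum by $L^v$, where $L=\exp((2+\zeta)\sqrt h)$.

Choose the constant $c$ in the theorem so that $L\le K^{\epsilon/50}$. For large $K$ we also have $h\le K^{\epsilon/50}$.

Let $\eta=K^{-\epsilon/16}$. For $J\ni e_0$ with $|J|\le h$, define
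$$y_J(\gamma)=y_0(\gamma)\,\eta^{v(\gamma)}\,{\bf 1}_{H\subseteq J},\qquad y_*(\gamma)=y_0(\gamma)\,\zeta^{|H|}(q^2/\eta)^{v(\gamma)}\,{\bf 1}_{|H|\le h}.$$
Lemma 2, the triangle inequality in $L^2$ and the Cauchy–Schwarz inequality give
$$\zeta^{|J|}E_{\bf A}\big[\kappa_{J\setminus\{e_0\}}^2\big]\le\Big(\sum_{T\text{ belongs to }J}|c_T|\,y_J(T)\Big)\Big(\sum_{T\text{ belongs to }J}|c_T|\,y_*(T)\Big).\tag{12}$$

*The first factor.* Let $\omega_b=2/K+L\eta\,{\bf 1}_{b\in V(J)}$. Fix $S$, and sum $y_J(S,H)$ over nonempty $H$ according to the set $V(H)$. The result is at most $\prod_{b\in S}\omega_b$ times the number of spanning trees of $(G\cup\Gamma)[S]$.

Apply (5) with $\delta=2\Delta/K+2hL\eta=o(1)$, rooting each polymer in $V(J)$:
$$\sum_{\gamma:\,H\ne\emptyset}y_J(\gamma)\mathrm e^{|\gamma|}\le2h\,\mathrm e\,(2/K+L\eta)\sum_{n\ge2}(\mathrm e^2\delta)^{n-1}=o(1).$$
Together with (7), this verifies (8) for $y_J$. By (9), it also gives $\theta(y_J)=o(1)$. So by (11), the first factor in (12) is at most $1$, uniformly in $J$.

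*The second factor.* Let $\omega=2/K+Lq^2/\eta$. Since $1/25+1/16<1/8$, we have $\omega\le K^{-1+\epsilon/8}$, and hence $\Delta\omega=o(1)$. Sum over $H$ as before and apply (6). For every vertex $a$,
$$\sum_{\gamma\ni a,\ H\ne\emptyset}y_*(\gamma)\mathrm e^{|\gamma|}\le\sum_{n\ge2}\mathrm e^{2n-1}\omega^nD'\Delta^{n-2}\le41D'\omega^2.\tag{13}$$
Here $D'=\Delta$ in general, and $D'=D_0$ if the sum is restricted to far polymers. Thus $y_*$ satisfies (8). Summing (13) over the $2K$ anchors shows that near polymers contribute at most $82K\Delta\omega^2$ to $\theta(y_*)$.

To bound the special tuples, multiply the weight of every far polymer with $H\ne\emptyset$ by $\Lambda=1/(82D_0\omega^2)\ge1$. By (7) and (13), the new weights on far polymers still satisfy (8). By (9), the far tuples through a given vertex have new total absolute weight at most $1$.

The weight of each special tuple was multiplied by at least $\Lambda$, and each contains a marked vertex. By (P4), the special tuples therefore contribute at most $n_0/\Lambda\le82K\Delta\omega^2$. Hence
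$$\theta(y_*)\le164K\Delta\omega^2\le164K^{-\epsilon/4}.$$

A term belongs to at most one set $J$. Summing (12) over $J$ and applying (11) gives $E_{\bf A}\Psi\le328K^{-\epsilon/4}$.

Finally, set $\Psi=1$ on transcripts that violate (P1)–(P4). The inequality in (2) then holds conditionally on every transcript and every $\bf A$. One more application of the Cauchy–Schwarz inequality, together with Lemma 1, gives
$$\big(E[f\,b_{um}]\big)^2\le E[\Psi]\,E[f^2]\le CK^{-\epsilon/4}E[f^2].\qquad\square$$

### 5.4 Proof of Theorem 3

Choose $C$ so that $D_1D_2\ge768K\ell^2$ and $n_i:=65K^2\ell/D_i\le M$ for $i=1,2$. Since $D_1,D_2\le K$, we also have $D_i\ge768\ell^2$ and $64\le h_i\le65K/D_i$.

**The pattern.** There are at most $n_1$ batch users. The number of panel items is at most
$$h_1\cdot\frac{3\ell}{\alpha_1^2}\le\frac{65K}{D_1}\cdot\frac{768K^2\ell^3}{D_2^2}\le n_2.$$
By symmetry, layers (i)–(iii) of SS involve only the first $n_1$ users and the first $n_2$ items.

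The expected loads of a user in these three layers are at most
$$\frac{6\ell}{\alpha_1}=\frac{96K\ell^2}{D_2},\qquad2K\ell\alpha_2,\qquad\alpha_0h_2K\ell=\frac{8K}{h_1}.$$
Each is at most $D_1/8$. Layer (iv) adds at most $2\ell+1\le D_1/4$. The bounds for items are symmetric.

For large $c_1$, Chernoff bounds show that the following events hold together with probability at least $1-M^{-2}$ over the pattern and the labels.

- $\mathcal E_1$: The pattern has richness $(D_1,D_2)$.
- $\mathcal E_2$: Any two entities in the same batch or in consecutive batches have co-rating at least $\ell$. Their expected co-rating on a shared panel is at least $2\ell$.
- $\mathcal E_3$: Every batch contains at least $\ell/2$ members of every cluster on its side.
- $\mathcal E_4$: Every block contains at least $\ell$ ratings between batch entities. Given labels satisfying $\mathcal E_3$, the expected number is at least $\alpha_0(h_1\ell/2)(h_2\ell/2)=2\ell$.

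None of these events involves $\bf A$. We can therefore fix one pattern that satisfies $\mathcal E_1$ and $\mathcal E_2$, and for which $\mathcal E_3\cap\mathcal E_4$ has probability at least $1-M^{-2}$. It has at most $n_1D_1+(2\ell+1)M$ entries. This proves (a) and (b).

**The algorithm.** Fix two batch users with co-rating at least $\ell$, and condition on their labels. The products of their ratings on common items are independent signs. Their mean is $\lambda^2$ if the labels agree, and at most $(2\mu-1)\lambda^2$ otherwise.

By Hoeffding's inequality, the test in step (i) of SCoR errs with probability at most $\exp(-\ell\lambda^4(1-\mu)^2/2)$. The same holds for items. If all tests are correct, then $\mathcal E_2$ and $\mathcal E_3$ imply that the components are exactly the clusters restricted to the batches.

Given $\mathcal E_4$, the majority vote on a true block errs with probability at most $\exp(-\ell\lambda^2/2)$.

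For step (iii), consider the scores of user $i$ computed with the true matrix and the true item labels. Given $z_i$, the score of $z_i$ minus the score of any other label is a sum of $\ell$ independent variables. Each lies in $[-2,2]$ and has mean at least $2\lambda(1-\mu)$. The difference is nonpositive with probability at most $\exp(-\ell\lambda^2(1-\mu)^2/2)$. Items are treated in the same way.

There are $O(M^2)$ error events in all. For large $c_1$, with probability at least $1-1/M$ none occurs and $\mathcal E_3\cap\mathcal E_4$ holds. Induction on $i$ then shows that SCoR computes the true scores and labels, up to renaming the clusters. This proves (c).

**The assisted estimator.** On $\mathcal E_2\cap\mathcal E_3$, merging unites the batch entities into one group per cluster. On $\mathcal E_4$, each of these user groups is a neighbor of each of these item groups.

By layer (iv) and induction on $i$, each remaining entity is a neighbor of one of these groups. It is therefore a rival of the group of its own cluster, and merges with it. So $\Pi$ is the true partition, and every block contains at least $\ell$ ratings.

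Let $f$ be $\lambda^{-1}$ times the average of the ratings between the groups of $u$ and $m$ if there are at least $\ell$ of them, and let $f=0$ otherwise. Its mean square error is at most $1/(\lambda^2\ell)+M^{-2}$. This proves (d). $\square$

## 6. Conclusion

We studied the role of information-rich entities in co-clustering. Exhaustive search can predict ratings without them. Similarity-based merging followed by a low-degree polynomial needs $D_1D_2\ge K^{1-o(1)}$, however the observed entries are chosen. When rich loads are at most $K^{1-\epsilon}$ and all other loads are $K^{o(1)}$, it also needs the rich entities to supply $K^{2-o(1)}$ ratings. A seeded pattern meets both requirements and allows exact recovery in polynomial time from an order-optimal number of ratings.

Three questions remain open. The first is whether the degree in Theorem 2 can be raised to a power of $K$ when $\bf A$ is hidden from the estimator. The second is whether the bound on the total load of rich entities survives when some have more than $K$ ratings. The third is whether the threshold follows, for all polynomial-time algorithms, from a standard hardness assumption.
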